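\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{\huge A Telescoping Proof of the Convergence Bound for Pipelined Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an edge node runs Stochastic Gradient Descent (SGD) while its training data are still arriving, and has to stop at a deadline. Skatchkovsky and Simeone bounded the final optimality gap by an induction within each transmission block, a second induction across blocks, and separate arguments for short and long deadlines. This letter obtains both of their bounds, with identical constants, from one descent inequality and one telescoping sum. The proof follows individual samples instead of blocks, invokes no external result, and covers arbitrary arrival times. Like the original proof, it needs the Polyak-\L{}ojasiewicz condition for the average loss over the received data. The original statement imposes this condition only on individual samples. An exact example shows that this literal version is false, and the same telescoping sum proves it with corrected constants.
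\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{ipelined} edge learning overlaps the upload of a dataset with the training of a model on the part that has already been delivered. Training can then start early, but the function being minimized changes whenever a packet arrives. Skatchkovsky and Simeone \cite[Theorem~1]{SS} bounded the expected optimality gap of this scheme at a deadline, and used the result to select the packet size.

For a fixed dataset, the analysis of Stochastic Gradient Descent (SGD) is classical, both under strong convexity \cite[Theorem~4.6]{BCN} and under the Polyak-\L{}ojasiewicz (P-L) condition \cite{Polyak}, \cite{KNS}. Growing datasets have been treated by variance reduction \cite{DLH}, \cite{JTGT}, \cite{MSDC}, and by tracking the minimizer of the running average loss \cite{AML}. These works concern other algorithms or other error measures. The only earlier proof of \cite[Theorem~1]{SS} that we know of is the one in \cite[Appendix~A]{SS}. It applies the fixed-dataset analysis to each block and then chains the blocks together.

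Does the proof need the blocks at all? We show that it does not. Each SGD update yields an inequality for a sum over the samples received so far. If these inequalities are added with geometric weights, the terms of each sample telescope from its arrival to the deadline. A sample that is never received contributes an empty sum, so short and long deadlines need no separate treatment. The ingredients are standard: the descent inequality is that of \cite[Lemma~4.4]{BCN}, which we rederive, and geometric weights are the usual way to solve a linear recurrence. The form of the bound, which compares the loss on arrival with the loss at one fixed point, is due to \cite{SS}. Our contribution is the sample-by-sample argument, together with a correction to one hypothesis.

Sec.~\ref{sec:model} describes the protocol in terms of arrival times, and Sec.~\ref{sec:ass} lists the assumptions and relates them to those of \cite{SS}. Sec.~\ref{sec:conv} states the results and compares the two proofs. Sec.~\ref{sec:num} gives the example that makes the correction necessary. The whole proof of the main theorem is in Appendix~A.

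\section{System model}
\label{sec:model}

A device holds a dataset $\cX=\{x_1,\dots,x_N\}$. An edge node seeks to minimize the empirical loss
\begin{equation}
\cL(w)=\frac1N\sum_{n=1}^N\ell(w,x_n),\qquad w\in\mathbb{R}^d,
\end{equation}
and $w^*$ denotes a minimizer. Time is divided into $K$ slots $t=0,\dots,K-1$, each as long as one SGD update. Sample $x_n$ is available from slot $t_n\in\{0,\dots,K\}$ onward, where we set $t_n=K$ if it is not received in time to be used. Its \emph{age} at the deadline is $a_n=K-t_n$.

Let $\cA_t=\{n:t_n\le t\}$. Starting from a given $w(0)$, the edge node computes
\begin{equation}
\label{eq:sgd}
w(t+1)=w(t)-\alpha\nabla\ell(w(t),\xi_t),
\end{equation}
where $\xi_t$ is drawn uniformly from the samples indexed by $\cA_t$, independently of earlier draws. If $\cA_t$ is empty, then $w(t+1)=w(t)$. The arrival times are held fixed, and $\E[\,\cdot\,]$ averages over all the draws. This is also how we read the expectations $\E_b$ of \cite{SS}, which are conditioned on the received sets.

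The \emph{block protocol} of \cite{SS} is the following special case. The dataset is split into $B_d=N/n_c$ packets $\cX_1,\dots,\cX_{B_d}$ of $n_c$ samples. Sending a packet with overhead $n_o$ takes time $n_c+n_o$ and an update takes time $\tau_p$, so a block has $n_p=(n_c+n_o)/\tau_p$ slots. Packet $\cX_b$ is available from slot $bn_p$, and the $j$-th iterate of block $b$ is $w_b^j=w((b-1)n_p+j)$. For a deadline $T$ there are two regimes:
\begin{enumerate}[label=(\alph*)]
\item If $T\le B_d(n_c+n_o)$, there are $B=T/(n_c+n_o)$ blocks and $K=Bn_p$. The samples in $\Delta\cX_B=\cX_B\cup\dots\cup\cX_{B_d}$ are never used.
\item If $T>B_d(n_c+n_o)$, a last block $B_l=B_d+1$ has $n_l=(T-B_d(n_c+n_o))/\tau_p$ slots, and $K=B_dn_p+n_l$.
\end{enumerate}
As in \cite{SS}, all these counts are taken to be integers. We write $\cL_b$ and $\Delta\cL_B$ for the average losses over $\cX_b$ and $\Delta\cX_B$.

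\section{Technical assumptions}
\label{sec:ass}

For each slot $t<K$ with $\cA_t\ne\varnothing$, let
\begin{equation}
F_t(w)=\frac{1}{|\cA_t|}\sum_{n\in\cA_t}\ell(w,x_n)
\end{equation}
be the average loss over the received data, so that $\E[\nabla\ell(w,\xi_t)]=\nabla F_t(w)$ for fixed $w$. During block $b$, this is the function $\tilde{\cL}_b$ of \cite{SS}. We assume the following for all such slots.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The iterates and $w^*$ lie in an open set $\cW\subseteq\mathbb{R}^d$ on which the losses are bounded below.
\item Each loss is continuously differentiable and, for some $L>0$ and all $u,w\in\cW$,
\begin{equation}
\label{eq:smooth}
\ell(u,x)\le\ell(w,x)+\nabla\ell(w,x)^T(u-w)+\frac L2\|u-w\|^2 .
\end{equation}
\item For some $0<c\le L$ and all $w\in\cW$,
\begin{equation}
2c\Big(F_t(w)-\inf_{\cW}F_t\Big)\le\|\nabla F_t(w)\|^2 .
\end{equation}
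\item For some $M,M_V\ge0$ and all $w\in\cW$, the variance of $\nabla\ell(w,\xi_t)$ is at most $M+M_V\|\nabla F_t(w)\|^2$. Equivalently, with $M_G=M_V+1$,
\begin{equation}
\label{eq:moment}
\E\|\nabla\ell(w,\xi_t)\|^2\le M+M_G\|\nabla F_t(w)\|^2 .
\end{equation}
\end{enumerate}

Assumptions (A1), (A2) and (A4) are contained in their namesakes in \cite{SS}. The constant $M_G$ appears there without a definition, and we take it from \cite{BCN}. We use neither convexity of the losses nor boundedness of $\cW$. In place of (A3), the P-L inequality printed in \cite{SS} concerns single samples:
\begin{enumerate}[label=(A3$'$),leftmargin=*]
\item For some $0<c\le L$, all $x$ and all $w\in\cW$, we have $2c\big(\ell(w,x)-\inf_{\cW}\ell(\cdot,x)\big)\le\|\nabla\ell(w,x)\|^2$.
\end{enumerate}
Both versions hold if every loss is $c$-strongly convex, as in ridge regression. In general, however, the P-L condition does not pass to averages (see, e.g., \cite[Sec.~2.1]{NT}). The version that the original proof uses is (A3), since its first step \cite[Eq.~(16)]{SS} applies the fixed-dataset analysis to $\tilde{\cL}_b$. Sec.~\ref{sec:num} shows that the printed conclusion is false under (A3$'$). We therefore prove it under (A3), and treat (A3$'$) separately.

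The inequality $c\le L$, which \cite{SS} leaves implicit, costs no generality.\footnote{Let $f$ be nonconstant on a convex open set $\cW$ and satisfy (A2) and the P-L inequality, with its minimum attained in $\cW$ as in \cite{SS}. The set of minimizers has a boundary point in $\cW$. For a non-minimizer $w$ close enough to that point, $u=w-\nabla f(w)/L$ lies in $\cW$, and (\ref{eq:smooth}) gives $\|\nabla f(w)\|^2\le2L(f(w)-\min f)$. Hence $c\le L$. Constant functions satisfy the P-L inequality for every $c$, and for them $c\le L$ is a convention.}

\section{Convergence analysis}
\label{sec:conv}

We now state the main result. Denote the expected excess loss of sample $x_n$ at time $t$ by
\begin{equation}
g_n(t)=\E\big[\ell(w(t),x_n)-\ell(w^*,x_n)\big].
\end{equation}
This quantity may have either sign.

\vspace{5pt}
\begin{Theorem}
\label{th:main}
Let (A1)--(A4) hold, let $0<\alpha\le2/(LM_G)$, and set
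\begin{equation}
\gamma=\alpha\Big(1-\frac12\alpha LM_G\Big),\qquad \rho=1-\gamma c,\qquad \epsilon=\frac{\alpha^2LM}{2\gamma c}.
\end{equation}
For any arrival times,
\begin{equation}
\label{eq:main}
\E\big[\cL(w(K))-\cL(w^*)\big]\le\frac1N\sum_{n=1}^N\Big(\rho^{a_n}g_n(t_n)+(1-\rho^{a_n})\epsilon\Big).
\end{equation}
In particular, for any sequence of packets, the block protocol satisfies
\begin{align}
\label{eq:short}
\E\big[\cL(w_B^{n_p})-\cL(w^*)\big]\le{}&\epsilon\,\frac{B-1}{B_d}+\Big(1-\frac{B-1}{B_d}\Big)\E\big[\Delta\cL_B(w_B^{n_p})-\Delta\cL_B(w^*)\big]\nonumber\\
&+\frac1{B_d}\sum_{l=1}^{B-1}\rho^{ln_p}\,\E\big[\cL_{B-l}(w_{B-l}^{n_p})-\cL_{B-l}(w^*)-\epsilon\big]
\end{align}
in regime (a), and
\begin{equation}
\label{eq:long}
\E\big[\cL(w_{B_l}^{n_l})-\cL(w^*)\big]\le\epsilon+\frac{\rho^{n_l}}{B_d}\sum_{l=0}^{B_d-1}\rho^{ln_p}\,\E\big[\cL_{B_d-l}(w_{B_d-l}^{n_p})-\cL_{B_d-l}(w^*)-\epsilon\big]
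\end{equation}
in regime (b).\\
\textit{Proof}: Given in Appendix~A.
\end{Theorem}
\vspace{5pt}

Inequalities (\ref{eq:short}) and (\ref{eq:long}) are, term for term, the two bounds of \cite[Theorem~1]{SS}. At the endpoint $\alpha=2/(LM_G)$ we have $\gamma=0$, so $\epsilon$ is undefined both here and in \cite{SS}. The product $(1-\rho^a)\epsilon$ is then read as its limit $a\alpha^2LM/2$, and the proof covers this case as well.

According to (\ref{eq:main}), each sample contributes a convex combination of its excess loss on arrival and the noise floor $\epsilon$, with a weight that depends only on its age. The term in (\ref{eq:short}) for the missing data is just the contribution of the samples of age zero. If $\cW$ has diameter $D$ and contains a minimizer of each loss, then (\ref{eq:smooth}) at that minimizer gives $g_n(t)\le LD^2/2$, and substituting this recovers \cite[Corollary~1]{SS}.

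To compare the proofs, note that the one in \cite{SS} has five steps:
\begin{enumerate}[label=(\roman*)]
\item a descent inequality for one update, left to \cite{BCN};
\item an induction over the updates in a block, also left to \cite{BCN}, which gives \cite[Eq.~(16)]{SS};
\item a recursion for the running average loss and an induction over the blocks \cite[Eqs.~(17)--(19)]{SS};
\item a splitting of $\cL$ into received and missing parts for regime (a) \cite[Eqs.~(20)--(21)]{SS};
\item a further application of the previous steps for regime (b) \cite[Eq.~(22)]{SS}.
\end{enumerate}
Appendix~A writes out step (i) and replaces steps (ii)--(v) by the single display (\ref{eq:tele}). The two regimes then differ only in the ages that are substituted. The same display also handles the assumption as it is printed in \cite{SS}.

\vspace{5pt}
\begin{proposition}
\label{prop:literal}
If (A3) is replaced by (A3$'$), then (\ref{eq:main})--(\ref{eq:long}) hold for the same step sizes and the same $\gamma$, with
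\begin{equation}
\label{eq:newconst}
\rho=1-\frac{2\gamma c}{M_G},\qquad\epsilon=\frac{\alpha M}{2\gamma c},
\end{equation}
where $(1-\rho^a)\epsilon$ is read as $a\alpha M/M_G$ if $\gamma=0$.\\
\textit{Proof}: Given in Appendix~B.
\end{proposition}

\section{Numerical example}
\label{sec:num}

The following least-squares problem shows that (A3$'$) cannot yield the constants of Theorem~\ref{th:main}. Let $\cW$ be the open unit ball of $\mathbb{R}^3$, and let $\ell(w,x)=(w^Tx)^2/(2\|x\|^2)$, with $\ell(w,0)=0$. Each loss is convex and $1$-smooth, is minimized at $w=0$, and satisfies $\|\nabla\ell\|^2=2\ell$. Thus (A3$'$) holds with $c=L=1$.

Let $\cX$ consist of the three standard basis vectors, sent in one packet and followed by one update. This is regime (b) with $B_d=n_l=1$. Here $\cL(w)=\|w\|^2/6$, $w^*=0$, and
\begin{equation}
\E\|\nabla\ell(w,\xi)\|^2=\frac{\|w\|^2}{3}=3\|\nabla\cL(w)\|^2,
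\end{equation}
so (A4) holds with $M=0$ and $M_G=3$. The update multiplies a uniformly chosen coordinate by $1-\alpha$, and hence stays in $\cW$ for $0<\alpha\le2/3$. Every assumption printed in \cite{SS} is therefore met. For $w(0)\neq0$, the ratio $\E[\cL(w(K))]/\cL(w(0))$ and the bounds on it are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & Formula & Value at $\alpha=0.1$\\
\hline
Exact ratio & $1-2\alpha/3+\alpha^2/3$ & $0.9366\ldots$\\
Bound of \cite[Theorem~1]{SS}, read with (A3$'$) & $1-\alpha+3\alpha^2/2$ & $0.915$\\
Bound of Proposition~\ref{prop:literal} & $1-2\alpha/3+\alpha^2$ & $0.9433\ldots$\\
\hline
\end{tabular}
\end{center}

The literal bound fails for every $0<\alpha<2/7$. No other fixed choice of $M$ and $M_G$ rescues it, because these constants affect it only at order $\alpha^2$. Proposition~\ref{prop:literal} is exact to first order in $\alpha$ on this example. There is no conflict with Theorem~\ref{th:main}, since the P-L constant of $\cL$ is $1/3$.

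\section{Conclusions}

The convergence bound for pipelined edge learning follows from the descent inequality for one update, summed over the lifetime of each sample. The P-L condition has to be placed on the average loss over the received data, or else the constants have to change. Since the proof does not use the block structure, (\ref{eq:main}) also applies to unequal packets, to several devices, and, after conditioning, to retransmission delays that are independent of the SGD sampling. Choosing a transmission schedule by means of this bound in those settings is a natural next step.

\appendices
\section{Proof of Theorem 1}

Put $\sigma=\alpha^2LM/2$. Since $0\le\gamma\le1/(2LM_G)$ and $c\le L$, we have $0\le\gamma c\le1/2$, and so $\rho>0$.

Fix a slot $t$ with $\cA_t\neq\varnothing$. By averaging, (\ref{eq:smooth}) holds for $F_t$. Applying it to the update (\ref{eq:sgd}) and using (\ref{eq:moment}), we get
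\begin{align}
\label{eq:descent}
\E\big[F_t(w(t+1))\,\big|\,w(t)=w\big]
&\le F_t(w)-\alpha\|\nabla F_t(w)\|^2+\frac{\alpha^2L}{2}\big(M+M_G\|\nabla F_t(w)\|^2\big)\nonumber\\
&=F_t(w)-\gamma\|\nabla F_t(w)\|^2+\sigma .
\end{align}
By (A3), $\|\nabla F_t(w)\|^2\ge c\,(F_t(w)-\inf_{\cW}F_t)\ge c\,(F_t(w)-F_t(w^*))$. Insert this in (\ref{eq:descent}), subtract $F_t(w^*)$, take expectations and multiply by $|\cA_t|$. The result is
\begin{equation}
\label{eq:step}
\sum_{n:\,t_n\le t}\big(g_n(t+1)-\rho\,g_n(t)-\sigma\big)\le0,
\end{equation}
which is also true when $\cA_t$ is empty. Multiply (\ref{eq:step}) by $\rho^{K-1-t}$, sum over $t=0,\dots,K-1$, and exchange the two sums:
\begin{equation}
\label{eq:tele}
0\ \ge\ \sum_{n=1}^N\sum_{t=t_n}^{K-1}\rho^{K-1-t}\big(g_n(t+1)-\rho\,g_n(t)-\sigma\big)
\ =\ \sum_{n=1}^N\Big(g_n(K)-\rho^{a_n}g_n(t_n)-(1-\rho^{a_n})\epsilon\Big).
\end{equation}
The equality holds because the terms in $g_n$ telescope and $\sigma\sum_{k=0}^{a-1}\rho^k=(1-\rho^a)\epsilon$. Dividing by $N$ proves (\ref{eq:main}).

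It remains to substitute the ages of the block protocol. Each packet is a fraction $1/B_d$ of the data, and $\cX_b$ arrives when the iterate is $w_b^{n_p}$. In regime (a), $\cX_{B-l}$ has age $ln_p$ for $1\le l\le B-1$ and $\Delta\cX_B$ has age zero, so (\ref{eq:main}) reads (\ref{eq:short}). In regime (b), $\cX_{B_d-l}$ has age $n_l+ln_p$ for $0\le l\le B_d-1$, so (\ref{eq:main}) reads (\ref{eq:long}). \hfill$\blacksquare$

\section{Proof of Proposition 1}

Average (A3$'$) over $\cA_t$. Using $\inf_{\cW}\ell(\cdot,x)\le\ell(w^*,x)$ and (\ref{eq:moment}), we obtain
\begin{equation}
2c\big(F_t(w)-F_t(w^*)\big)\le\E\|\nabla\ell(w,\xi_t)\|^2\le M+M_G\|\nabla F_t(w)\|^2 .
\end{equation}
Inserting this lower bound on $\|\nabla F_t(w)\|^2$ in (\ref{eq:descent}) gives (\ref{eq:step}) with $\rho=1-2\gamma c/M_G$ and with $\sigma$ replaced by
\begin{equation}
\sigma'=\sigma+\frac{\gamma M}{M_G}=\frac{\alpha M}{M_G}.
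\end{equation}
We have $\rho\ge0$ because $\gamma c\le1/2$ and $M_G\ge1$. For the constants in (\ref{eq:newconst}), we also have $\sigma'\sum_{k=0}^{a-1}\rho^k=(1-\rho^a)\epsilon$, with the convention $0^0=1$. Hence (\ref{eq:tele}) and the substitution of the ages apply unchanged. \hfill$\blacksquare$

\end{document}
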